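# Spectral community detection in heterogeneous networks: the phase transition from linear to sub-logarithmic degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the community detectability threshold of the $\alpha$-normalized modularity matrix $L_\alpha$ in the degree-corrected stochastic block model, for average degrees $s$ ranging from order $n$ down to any power of $\log n$. Tiomoko Ali and Couillet computed this threshold for $s$ of order $n$. We show that their formula persists for $s\gg\log n$. For $s\sim b\log n$, rare neighborhoods create polynomially many competing eigenvalues. We locate them and obtain the exact threshold as a function of $\alpha$, $b$ and the degree heterogeneity. For $s\ll\log n$ the threshold diverges, and we find its asymptotics, including the constant. As a consequence, the optimal exponent is $\alpha=1/4$ throughout the range $(\log n)^{1/3}\ll s\ll\log n$, whatever the heterogeneity.

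## 1. Introduction and Motivations

Spectral clustering looks for the communities of a network in a few extreme eigenvectors of a matrix built from the adjacency matrix $A$. When degrees vary from node to node, the outcome depends on how this matrix is normalized. The standard model for this question is the degree-corrected stochastic block model (DCSBM) [11].

Tiomoko Ali and Couillet [17] studied the family
$$L_\alpha\propto D^{-\alpha}\Big(A-\frac{dd^{\sf T}}{2m}\Big)D^{-\alpha},$$
where $d$ is the degree vector, $D$ the diagonal degree matrix and $m$ the number of edges. It includes the modularity matrix ($\alpha=0$) and, in effect, the normalized Laplacian ($\alpha=1/2$). Their main result is a phase transition: a community direction yields an isolated, informative eigenvector exactly when its strength exceeds a threshold $\tau^\alpha$. They then choose $\alpha$ to minimize $\tau^\alpha$. The result requires degrees of order $n$, and sparser graphs are left open.

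In a sparser graph, a single unusual node can create an eigenvalue larger than the informative ones. Kawamoto and Kabashima [12] studied this competition by methods of statistical physics. Rigorous work mostly concerns the adjacency matrix, for $s\gg\log n$ [3, 15] and in regimes where the largest degrees dominate [2, 5, 13]. Closest to our work are Alt, Ducatez and Knowles [1] and Tikhomirov and Youssef [16]. They show that outliers of the homogeneous Erdős–Rényi adjacency matrix appear at $s=\log n/(\log4-1)$. For the same graph, [10] gives the order of the extreme eigenvalues of the normalized Laplacian, and [8] relates the gap of the combinatorial Laplacian to small trees. These results do not give the detectability threshold of $L_\alpha$, and they do not allow one to optimize $\alpha$.

This article establishes the following.

- For $s\gg\log n$, the threshold is still $\tau^\alpha$.
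- For $s\sim b\log n$, we identify the eigenvalues created by rare neighborhoods (Theorems 1 and 2). This gives the exact threshold for every $\alpha\ge0$ and all $b$ outside a discrete set (Theorem 3).
- For $s\ll\log n$, there is an all-or-nothing transition at an explicit diverging threshold (Theorem 4).
- For $(\log n)^{1/3}\ll s\ll\log n$, the exponent $1/4$ beats every other exponent by an unbounded factor (Corollary 1).

These thresholds belong to $L_\alpha$ and are not information-theoretic. Other operators reach the Kesten–Stigum bound, both in sparse [7, 9] and in dense [14] models.

Several tools come from earlier work. Lemma 2 follows the non-backtracking and Ihara–Bass method of [1, 3], with the operator norm of the variance profile replacing its largest row sum. The finite-rank calculation follows [4, 17]. Treating low-degree nodes separately is an idea from [10], and decomposing into stars is one from [13].

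*Notations.* $\mathcal D(v)$ is the diagonal matrix with diagonal $v$. For node sets $U,U'$, $H_{UU'}$ is the corresponding block of $H$ and $P_U$ is the coordinate projection. We write $i\sim j$ for adjacency and $\preceq$ for the semidefinite order. The number of eigenvalues of $H$ larger than $z$ is $\mathsf n(H,z)$. *Dominant* eigenvectors are those whose eigenvalues have the largest modulus. "W.h.p." means with probability tending to one, and random limits are in probability. The constants $c,C>0$ may change from line to line.

## 2. Preliminaries

Node $i$ has a class $g_i\in\{1,\dots,K\}$ and a weight $q_i$. The graph has no loops. Given the weights, edges are independent with probabilities
$$p_{ij}=\frac sn\,q_iq_j\Big(1+\frac{\Delta M_{g_ig_j}}{\sqrt s}\Big).$$

**Assumption 1.** The integer $K$, the symmetric matrix $M$ and the exponent $\alpha\ge0$ are fixed. As $n\to\infty$:

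1. The class proportions converge to a vector $\mathbf c$ with positive entries.
2. The $q_i$ are i.i.d. with a law $\mu$ of mean $1$. Its support $\mathcal Q\subset(0,\infty)$ is compact, with extreme points $q_-\le q_+$.
3. $s/n\to\kappa<q_+^{-2}$, $\ s/\log n\to b\in[0,\infty]$, and $s\ge(\log n)^c$ for some $c>0$.
4. If $b>0$, then $\Delta=1$. If $b=0$, then $1\le\Delta=o(\sqrt s)$.

After rescaling the weights to mean one, the setting of [17] is the case $\kappa>0$. Put $\hat q_i=\max(d_i,1)/s$, $\hat D=\mathcal D(\hat q)$ and $D_q=\mathcal D(q)$. We study
$$L=L_\alpha=s^{-1/2}\hat D^{-\alpha}B\hat D^{-\alpha},\qquad B=A-\frac{dd^{\sf T}}{2m}.$$
The rows of isolated nodes vanish.

**Community directions.** The map $w\mapsto(I-\mathbf 1\mathbf c^{\sf T})M\mathcal D(\mathbf c)w$ is self-adjoint on $\{\mathbf c^{\sf T}w=0\}$ for the inner product $w^{\sf T}\mathcal D(\mathbf c)w'$. Let $(\lambda_a,w_a)_{a<K}$ be an orthonormal eigenbasis. The $\lambda_a$, together with $0$, are the eigenvalues of $\bar M=(\mathcal D(\mathbf c)-\mathbf c\mathbf c^{\sf T})M$. With $J$ the $n\times K$ class indicator matrix, set
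$$\xi_a=(n\nu)^{-1/2}D_q^{1-\alpha}Jw_a,\qquad \nu=\int q^{2-2\alpha}\,\mu(dq).$$
These vectors are asymptotically orthonormal. They are the directions sought by the algorithm of [17], since $D_q^{\alpha-1}\xi_a$ is constant on each class.

**The bulk.** Let $\sigma(q,t)=(qt)^{1-2\alpha}(1-\kappa qt)$ and $(\sigma f)(q)=\int\sigma(q,t)f(t)\mu(dt)$. Define
$$\omega_0=1,\qquad \omega_{k+1}=\sum_{l=0}^k\omega_l\cdot\sigma\omega_{k-l},\qquad S=\limsup_k\Big(\int\omega_k\,d\mu\Big)^{1/2k}.$$
We will see that $\pm S$ are the outer edges of the limiting spectrum. For $z>S$ put
$$u_z=\sum_{k\ge0}z^{-2k-1}\omega_k,\qquad \gamma_z(q)=q^{-2\alpha}u_z(q),\qquad E_j(z)=\int q^j\gamma_z\,d\mu .$$

**Lemma 1.** For $z>S$ the series converges uniformly on $\mathcal Q$, and $1/u_z=z-\sigma u_z$. Equivalently,
$$1/\gamma_z(q)=zq^{2\alpha}-qE_1(z)+\kappa q^2E_2(z).\tag{1}$$
Moreover, $E_2(S+)<\infty$. There are also $\delta>0$ and a positive continuous function $f$, both depending on $z$, such that $u_z\,\sigma(u_zf)\le(1-\delta)f$.

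Up to sign conventions, (1) is the fixed-point system of [17], and the threshold found there is $\tau^\alpha=1/E_2(S+)$.

**Isolated eigenvalues.** If $|\lambda_a|>\tau^\alpha$, let $\rho_a$ have the sign of $\lambda_a$ and solve $|\lambda_a|E_2(|\rho_a|)=1$. Next, let
$$\vartheta(z)=\min_{t\in\mathbb R}\frac{\int(q^{2\alpha}-tq)^2\,z\gamma_z\,d\mu}{\int q^{2\alpha}\,d\mu}.$$
Since $z\gamma_z$ decreases strictly to $q^{-2\alpha}$, the function $\vartheta$ either vanishes or decreases strictly to a limit below $1$. So $\vartheta(z)=1$ has at most one root $\tilde\rho$. Let $\Omega$ be the multiset of the $\rho_a$, together with $\pm\tilde\rho$ if this root exists.

**Remark 1.** The pair $\pm\tilde\rho$ corresponds to the non-informative eigenvalues noted in [17]. It is absent when $\kappa=0$, because the choice $t=E_1/z$ gives the numerator $\int q^{2\alpha}d\mu-E_1/z$.

## 3. Main Results

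### 3.1 Eigenvalues

Let $0<b<\infty$ and put $\beta=bq_-$, so that the smallest expected degree is about $\beta\log n$. **When $\alpha\ge1/4$, we assume that $1/\beta$ is not an integer.**

For $z>S$, summarize the neighborhood of node $i$ by
$$Z_i=(x_i,y_i)=\Big(\frac{d_i}s,\ \frac1s\sum_{j\sim i}\gamma_z(q_j)\Big),\qquad \phi_i(z)=\hat q_i^{-2\alpha}y_i .$$
The first theorem says that node $i$ creates two opposite eigenvalues, at the solution of $\phi_i(z)=z$ when there is one. The weights of its neighbors matter as well as their number.

**Theorem 1 (Eigenvalues created by nodes).** Suppose that $\alpha<1/4$, or that $\alpha<1/2$ and $\beta>1/2$, or that $\beta>1$. Put
$$\mathcal N^\pm(z)=\#\{\rho\in\Omega:\pm\rho>z\}+\#\{i:\phi_i(z)>z\}.$$
For fixed $z>S$ and $0<\delta<z-S$, w.h.p.
$$\mathcal N^\pm(z+\delta)\le\mathsf n(\pm L,z)\le\mathcal N^\pm(z-\delta).$$

The neighborhoods that occur in the graph are described by the rate functions
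$$I_{z,q}(x,y)=\sup_{\theta\in\mathbb R^2}\Big\{\theta_1x+\theta_2y-q\int\big(e^{\theta_1+\theta_2\gamma_z(t)}-1\big)\,t\,\mu(dt)\Big\}$$
and the compact sets $\mathcal R_z(v)=\bigcup_{q\in\mathcal Q}\{I_{z,q}\le v\}$. Let
$$\begin{aligned}
\Lambda_1&=\inf\{z>S:\ y<zx^{2\alpha}\text{ for all }(x,y)\in\mathcal R_z(1/b)\text{ with }x>0\},\\
\Lambda_2&=\inf\{z>S:\ y<zx-1/z\text{ for all }(x,y)\in\mathcal R_z((1-\beta)/b)\}.
\end{aligned}$$
Define $\Lambda=\Lambda(\alpha,b)$ by the following table. For $b=\infty$, set $\Lambda=S$.

| | $\beta\ge1$ | $1/2\le\beta<1$ | $0<\beta<1/2$ |
|---|---|---|---|
| $0\le\alpha<1/4$ | $\Lambda_1$ | $\Lambda_1$ | $\Lambda_1$ |
| $\alpha=1/4$ | $\Lambda_1$ | $\Lambda_1$ | $\max\{\Lambda_1,(\lfloor1/\beta\rfloor-1)^{1/4}\}$ |
| $1/4<\alpha<1/2$ | $\Lambda_1$ | $\Lambda_1$ | $\infty$ |
| $\alpha=1/2$ | $\Lambda_1$ | $\Lambda_2$ | $\infty$ |
| $\alpha>1/2$ | $\Lambda_1$ | $\infty$ | $\infty$ |

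**Theorem 2 (Edge of the spectrum).** Let $0<b\le\infty$.

1. For each $z<\Lambda$ there is $c>0$ such that, w.h.p., $\mathsf n(\pm L,z)\ge n^c$ for both signs.
2. Let $z>\Lambda$ with $\pm z\notin\Omega$. W.h.p., $L$ has as many eigenvalues of modulus above $z$ as $\Omega$ has elements of modulus above $z$, and these eigenvalues converge to those elements.

### 3.2 Eigenvectors

Put $\tau^{\alpha,b}=1/E_2(\Lambda+)$, which is infinite when $\Lambda=\infty$.

**Theorem 3 (Phase transition).** Let $0<b\le\infty$.

1. If $|\lambda_a|>\tau^{\alpha,b}$, then $|\rho_a|>\Lambda$. The projection of $\xi_a$ on the eigenvectors whose eigenvalues converge to $\rho_a$ has squared norm tending to
$$\frac1{\nu\lambda_a^2\,|E_2'(|\rho_a|)|}>0 .$$
2. If $|\lambda_a|<\tau^{\alpha,b}$, then for some $c>0$ the projection of $\xi_a$ on the eigenvectors of the $n^c$ largest and $n^c$ smallest eigenvalues tends to $0$.

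For $\kappa>0$ this is the phase transition of [17]. Below logarithmic degree the signal has to grow, and the transition becomes all-or-nothing. Put $r=(\log n)/s$ and
$$\Lambda_n=\begin{cases}q_-^{-\alpha}\,(r/\log r)^{1/2-\alpha},&\alpha<1/4,\\[2pt] s^{2\alpha-1/2}\,(r/q_-)^{1/2-\alpha},&1/4\le\alpha\le1/2,\\[2pt] s^{2\alpha-1/2},&\alpha\ge1/2,\end{cases}\qquad\tau_n^\alpha=\Lambda_n/\nu .$$

**Theorem 4 (Sub-logarithmic degrees).** Let $b=0$.

1. If $\alpha>0$ and $\liminf\Delta|\lambda_a|/\tau_n^\alpha>1$, the projection of $\xi_a$ on the $K-1$ dominant eigenvectors has norm tending to $1$.
2. If $\alpha\ge0$ and $\limsup\Delta|\lambda_a|/\tau_n^\alpha<1$, then for some $c>0$ the projection of $\xi_a$ on the eigenvectors of the $n^c$ largest and $n^c$ smallest eigenvalues tends to $0$.

### 3.3 Application: Optimal $\alpha$

In dense graphs the best exponent depends on $\mu$ and is computed numerically [17]. Below logarithmic degree it is universal.

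**Corollary 1.** If $(\log n)^{1/3}\ll s\ll\log n$, then
$$\tau_n^{1/4}=\frac{1}{\int q^{3/2}d\mu}\Big(\frac{\log n}{q_-s}\Big)^{1/4}=o(\sqrt s),\qquad\frac{\tau_n^\alpha}{\tau_n^{1/4}}\to\infty\quad\text{for every }\alpha\ne\tfrac14 .$$
If $s=O((\log n)^{1/3})$, then case 2 of Theorem 4 holds for every $\alpha\ge0$ and every $\Delta=o(\sqrt s)$.

Indeed, the ratio has order $r^{1/4-\alpha}(\log r)^{\alpha-1/2}$ for $\alpha<1/4$. It has order $(s^3/\log n)^{\alpha-1/4}$ for $1/4\le\alpha\le1/2$, and is larger still for $\alpha>1/2$. If $s^3=O(\log n)$, then $r\ge cs^2$, and all three formulas give $\Lambda_n\ge c\sqrt s$.

Thus $L_{1/4}$ can detect communities as soon as $s\gg(\log n)^{1/3}$. The modularity matrix needs $s\gg\sqrt{\log n/\log\log n}$, and the normalized Laplacian needs $s$ of order $\log n$.

**Remark 2 (Homogeneous graphs).** The exponent $1/4$ already stands out at logarithmic degree. Let $\mu=\delta_1$, $\kappa=0$ and $\mathsf h(x)=x\log x-x+1$. Then $z=\gamma_z+1/\gamma_z$, $\tau^\alpha=1$ for every $\alpha$, and $\mathcal R_z(v)=\{(x,\gamma_zx):\mathsf h(x)\le v\}$. Wherever $\Lambda=\Lambda_1$, this gives
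$$\tau^{\alpha,b}=\sqrt{\max(\chi,2)-1},\qquad\chi=\max\{x^{1-2\alpha}:\mathsf h(x)\le1/b\}.$$
For $\alpha\le1/4$ and for $\alpha>1/2$, the threshold $1$ therefore survives down to $b=1/\mathsf h(2^{1/(1-2\alpha)})$ and no further. This value is about $6.52$ for $\alpha=1$, $2.59$ for $\alpha=0$ (the constant of [1, 16]), and $0.393$ for $\alpha=1/4$. By the table, every $\alpha>1/4$ fails for $b<1/2$. So $1/4$ is the unique exponent with the smallest critical density.

## 4. Concluding Remarks

Two kinds of rare structure limit $L_\alpha$ in sparse graphs. High-degree nodes are damped by increasing $\alpha$. Edges between nodes of bounded degree have weight of order $s^{2\alpha-1/2}$, so they are amplified once $\alpha$ passes $1/4$. This explains the optimal exponent.

Our limits hold in probability, whereas those of [17] are almost sure. We do not treat the critical signal strength itself, integer values of $1/\beta$ when $\alpha\ge1/4$, or the class-wise covariances computed in [17]. The negative statements concern Euclidean projections of eigenvectors. Weights with unbounded support, and a contrast $\Delta$ of order $\sqrt s$, are natural next cases.

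## 5. Proofs

### Preliminaries

We condition on the weights. We use only that they lie in $\mathcal Q$ and that their empirical law in each class converges to $\mu$. For matrices, $o(\cdot)$ and $O(\cdot)$ refer to the operator norm, in probability. The lemmas are proved in the appendices.

Let $\epsilon_n=(\log n/s)^{1/3}$ if $b=\infty$, and $\epsilon_n=1/\log s$ otherwise. Call node $i$ *typical* if
$$\max_t\Big|\sum_{j\ne i:\,q_j\le t}(A_{ij}-p_{ij})\Big|\le\epsilon_ns .$$
Let $T$ be the set of typical nodes and $V$ its complement. Order the nodes by weight. The maximal form of Bernstein's inequality then gives $\mathbb P(i\in V)\le2e^{-c\epsilon_n^2s}$. So w.h.p. $V$ is empty if $b=\infty$, and $|V|\le ne^{-\sqrt s}$ otherwise.

Put
$$X=s^{-1/2}(A-\mathbb EA),\qquad\bar X=D_q^{-\alpha}XD_q^{-\alpha},\qquad N=P_T\bar XP_T,\qquad\Pi=I-\frac{\mathbf 1q^{\sf T}}{q^{\sf T}\mathbf 1}.$$
The off-diagonal entries of $\bar X$ are $O(s^{-1/2})$ and have variance $(\sigma(q_i,q_j)+o(1))/n$. For a fixed Lipschitz function $f$, summation by parts gives, uniformly over $i\in T$,
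$$\frac1s\sum_{j\sim i}f(q_j)=q_i\int tf(t)\,\mu(dt)+o(1),\qquad\sum_j\bar X_{ij}^2f(q_j)=(\sigma f)(q_i)+o(1).\tag{2}$$
The second estimate uses $(A_{ij}-p_{ij})^2=p_{ij}(1-p_{ij})+(1-2p_{ij})(A_{ij}-p_{ij})$ and $p_{ij}=\kappa q_iq_j+o(1)$. In particular, $\hat q_i=q_i+o(1)$ on $T$. By (1), $\gamma_z$ and $u_z$ are Lipschitz on $\mathcal Q$.

When $b<\infty$, all degrees are $O(s+\log n)$ w.h.p. Hence $A$, $B$, $X$, $\Pi$ and $\hat D^{\pm\alpha}$ have absolute row and column sums at most $s^C$. Call a matrix *flat* if its entries are $O(s^C/n)$. Examples are $\mathbb EA$, $dd^{\sf T}/2m$ and $I-\Pi$. Multiplication by the preceding matrices preserves flatness, so the Frobenius norm gives:

**(F)** A product of boundedly many such matrices is $o(1)$ if it contains a flat factor and a factor $P_U$ with $|U|\le s^Cne^{-\sqrt s}$.

Write $A=\frac snqq^{\sf T}+\sqrt s\,Y$. Then $Y=X+\frac\Delta nD_qJMJ^{\sf T}D_q$, up to a diagonal matrix of norm $O(\sqrt s/n)$. Since $B\mathbf 1=0$ and $\Pi^{\sf T}q=0$,
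$$s^{-1/2}B=s^{-1/2}\Pi^{\sf T}B\Pi=\Pi^{\sf T}Y\Pi-\frac{\sqrt s}{2m}(\Pi^{\sf T}Y\mathbf 1)(\Pi^{\sf T}Y\mathbf 1)^{\sf T}.\tag{3}$$
The last term is $O(\Delta^2/\sqrt s)$, because $2m\sim ns$ and $\mathbb E\|Xv\|^2\le C\|v\|^2$ for deterministic $v$.

Finally, $L$ differs from $s^{-1/2}\hat D^{-\alpha}A\hat D^{-\alpha}$ by a matrix of rank one. Interlacing gives:

**(I)** Suppose an induced subgraph is a disjoint union of $l$ stars, and the block of $s^{-1/2}\hat D^{-\alpha}A\hat D^{-\alpha}$ on each star has norm above $z$. Then $\mathsf n(\pm L,z)\ge l-1$.

In Sections 5.1–5.5 we assume $b>0$.

### 5.1 Random equivalent for the typical part of $L_\alpha$

**Lemma 2.** Let $H$ be symmetric, with zero diagonal and independent centered entries above it. Suppose that $|H_{ij}|\le\eta\to0$, and that $\Sigma_{ij}=\mathbb EH_{ij}^2$ satisfies $\Sigma_{ij}\le C/n$ and $\|\Sigma\|\le1-\delta$ for a fixed $\delta\in(0,1)$. Then w.h.p.
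$$\pm H\preceq I+(1-\eta)^{-1}\mathcal D\Big(\sum\nolimits_jH_{ij}^2\Big).$$

Fix $z>S$ and take $H_{ij}=\sqrt{u_z(q_i)u_z(q_j)}\,\bar X_{ij}$. The Schur test with the function $f$ of Lemma 1 verifies the hypothesis on $\|\Sigma\|$. Therefore
$$\pm\bar X\preceq\mathcal D\Big(1/u_z(q_i)+(1+o(1))\sum\nolimits_j\bar X_{ij}^2u_z(q_j)\Big).$$
By (2) and Lemma 1, the diagonal entries indexed by $T$ equal $z+o(1)$. Hence
$$\|N\|\le S+o(1).\tag{4}$$

Let $Y^\circ=P_TXP_T+\frac1nD_qJMJ^{\sf T}D_q$ and $L^\circ=D_q^{-\alpha}\Pi^{\sf T}Y^\circ\Pi D_q^{-\alpha}$. Expand $P_T\Pi^{\sf T}Y\Pi P_T-\Pi^{\sf T}Y^\circ\Pi$ using $P_T=I-P_V$ and $\Pi=I-(I-\Pi)$. Apart from the negligible diagonal correction, every surviving term contains both $P_V$ and a flat factor. So (F), (3) and (4) give
$$P_TLP_T=L^\circ+o(1).\tag{5}$$

### 5.2 Isolated eigenvalues

Set $\omega_{k/2}=0$ for odd $k$.

**Lemma 3.** For fixed $k$ and deterministic vectors $v,v'$ with bounded entries,
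$$\tfrac1nv^{\sf T}N^kv'=\tfrac1n\sum\nolimits_iv_iv_i'\,\omega_{k/2}(q_i)+o(1),\qquad\tfrac1n\operatorname{tr}N^k\to\int\omega_{k/2}\,d\mu .$$

By (5), $L-N$ is the sum of a matrix of rank $o(n)$ and one of norm $o(1)$. So the empirical spectrum of $L$ converges to a symmetric law with outer edges $\pm S$. This proves Theorem 2(1) for $z<S$.

Now let $z>S$ and $Q=zD_q^{2\alpha}-P_TXP_T$. By (4), $Q\succ0$ w.h.p. The Neumann series and Lemma 3 give
$$\tfrac1nv^{\sf T}Q^{-1}v'=\tfrac1n\sum\nolimits_iv_iv_i'\gamma_z(q_i)+o(1).\tag{6}$$
The matrix $z-L^\circ$ is congruent to $zD_q^{2\alpha}-\Pi^{\sf T}Y^\circ\Pi$. Write a vector as $v+t\mathbf 1$ with $v\perp q$, and put $h=D_q^{2\alpha}\mathbf 1$. The quadratic form of the latter matrix becomes
$$z\,h^{\sf T}\mathbf 1\Big(t+\frac{h^{\sf T}v}{h^{\sf T}\mathbf 1}\Big)^2+v^{\sf T}(Q-\mathsf U\Xi\mathsf U^{\sf T})v,\tag{7}$$
where $\mathsf U=n^{-1/2}[D_qJ,\ h]$ and $\Xi=\operatorname{diag}(M,\ zn/h^{\sf T}\mathbf 1)$.

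The inverse of the compression of $Q$ to $q^\perp$ is $Q_\perp^{-1}=Q^{-1}-Q^{-1}qq^{\sf T}Q^{-1}/(q^{\sf T}Q^{-1}q)$. With $\Gamma=\mathsf U^{\sf T}Q_\perp^{-1}\mathsf U$, it follows that $\mathsf n(L^\circ,z)$ is the number of eigenvalues of $\Gamma\Xi$ above $1$. By (6),
$$\Gamma\to\operatorname{diag}\Big(E_2(z)(\mathcal D(\mathbf c)-\mathbf c\mathbf c^{\sf T}),\ \min_t\int(q^{2\alpha}-tq)^2\gamma_z\,d\mu\Big),\qquad\Gamma\Xi\to\operatorname{diag}\big(E_2(z)\bar M,\ \vartheta(z)\big).\tag{8}$$
The same argument applies to $-L^\circ$. Using (5), we conclude that for $z>S$ with $\pm z\notin\Omega$, w.h.p.
$$\mathsf n(\pm L_{TT},z)=\#\{\rho\in\Omega:\pm\rho>z\}.\tag{9}$$
This completes Theorem 2 for $b=\infty$.

### 5.3 Reduction to the atypical nodes

Let $0<b<\infty$, so that $\kappa=0$ and all degrees are $O(s)$. Let $W$ be the set of typical nodes that have an atypical neighbor.

**Lemma 4.** For fixed $R$, w.h.p. every ball of radius $R$ contains at most one cycle and at most $\log^3s$ atypical nodes.

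**Lemma 5.** For $z>S$ with $\pm z\notin\Omega$,
$$\big((z\mp L_{TT})^{-1}\big)_{WW}=\mathcal D\big(u_z(q_j)\big)_{j\in W}+o(1).$$

Define the following matrices indexed by $V$:
$$R_z=s^{-1}\hat D^{-\alpha}A_{VT}\,\mathcal D(\gamma_z(q_j))\,A_{TV}\hat D^{-\alpha},\qquad\mathcal K_z^\pm=R_z\pm s^{-1/2}\hat D^{-\alpha}A_{VV}\hat D^{-\alpha}.$$
They decrease with $z$ in the semidefinite order. Put $\mathcal M^\pm(z)=\#\{\rho\in\Omega:\pm\rho>z\}+\mathsf n(\mathcal K_z^\pm,z)$. We claim that, for every $\alpha\ge0$ and $0<\delta<z-S$, w.h.p.
$$\mathcal M^\pm(z+\delta)\le\mathsf n(\pm L,z)\le\mathcal M^\pm(z-\delta).\tag{10}$$

Let $\tilde L$ be $L$ with the term $dd^{\sf T}/2m$ removed outside the block $TT$. By (F), $\tilde L=L+o(1)$. Take $z'$ with $|z'-z|<\delta$ and $\pm z'\notin\Omega$. Inertia is additive under Schur complements, so
$$\mathsf n(\pm\tilde L,z')=\mathsf n(\pm L_{TT},z')+\mathsf n\big(\pm\tilde L_{VV}+\tilde L_{VT}(z'\mp L_{TT})^{-1}\tilde L_{TV},\ z'\big).$$
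The nonzero rows of $\tilde L_{TV}$ are indexed by $W$. By Lemma 5, $\tilde L_{VT}(z'\mp L_{TT})^{-1}\tilde L_{TV}$ lies between $(1-o(1))R_{z'}$ and $(1+o(1))R_{z'}$. Since $z\gamma_z$ decreases, it also lies between $R_{z+\delta}$ and $R_{z-\delta}$. Choosing $z'$ on either side of $z$ and using (9) proves (10). The error in this step is multiplicative, which is why unbounded entries of $\hat D^{-\alpha}$ do no harm.

By Lemma 4, each row of $\mathcal K_z^\pm$ has at most $\log^3s$ nonzero entries, and two nodes have at most two common neighbors. Off-diagonal entries vanish beyond distance $2$, and for non-isolated nodes
$$|(\mathcal K_z^\pm)_{ij}|\le(d_id_j)^{-\alpha}\big(s^{2\alpha-1/2}A_{ij}+Cs^{2\alpha-1}\big),\qquad|(\mathcal K_z^\pm)_{ii}-\phi_i(z)|\le C\hat q_i^{-2\alpha}\,\frac{\log^3s}s .\tag{11}$$

### 5.4 Eigenvalues created by rare neighborhoods

**Lemma 6.** Fix $z>S$ and an open set $O\subset\mathbb R^2$. The following hold w.h.p.

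1. If $O\supset\mathcal R_z(1/b)$, all $Z_i$ lie in $O$. If $O$ meets $\mathcal R_z(1/b)$, at least $n^c$ of them do.
2. If $k\beta>1$, then for some $\delta>0$ no connected subgraph with at most $2k$ nodes contains $k$ nodes of degree at most $\delta s$.
3. Let $\beta<1$ and $\mathcal R=\mathcal R_z((1-\beta)/b)$. If $O\supset\mathcal R$, then $Z_j\in O$ for every neighbor $j$ of a node of degree at most $\sqrt s$. If $O$ meets $\mathcal R$, there is an induced matching of $n^c$ edges $ij$ with $d_i=1$ and $Z_j\in O$.

**Lemma 7.** Let $0\le b<\infty$, and let $k=k_n\ge2$ satisfy $\limsup kq_-s/\log n<1$. W.h.p., at least $n^c$ components of the graph are stars with $k$ nodes.

In (I), such a star has norm $s^{2\alpha-1/2}(k-1)^{1/2-\alpha}$. We now go through the table, writing $V_0=\{i:d_i\le\sqrt s\}\subset V$.

**Entries equal to $\Lambda_1$.** These are the cases of Theorem 1. By (11) and Lemma 6(2), the off-diagonal entries of $\mathcal K_z^\pm$ are

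- $O(s^{2\alpha-1/2})$ if $\alpha<1/4$;
- $O(s^{\alpha-1/2})$ if $\alpha<1/2$ and $\beta>1/2$;
- $O(s^{-1/2})$ if $\beta>1$.

In each case $\mathcal K_z^\pm=\mathcal D(\phi_i(z))_{i\in V}+o(1)$. For typical nodes, (1) and (2) give $z-\phi_i(z)=1/u_z(q_i)+o(1)>0$, so these nodes do not contribute to $\mathcal N^\pm$. Each $\phi_i$ is nonincreasing, so (10) with $\delta/2$ proves Theorem 1.

The points $Z_i$ and the sets $\mathcal R_z$ lie in the cone $x\min\gamma_z\le y\le x\max\gamma_z$. If $\alpha<1/2$, the function $x^{-2\alpha}y$ is continuous on this cone. If $\beta>1$, the set $\mathcal R_z(1/b)$ avoids the origin, because $I_{z,q}(0,0)=q$. In either case Lemma 6(1) gives
$$\max_i\phi_i(z)\to F(z):=\max_{\mathcal R_z(1/b)}x^{-2\alpha}y .$$
So $F$ is nonincreasing. Hence $F(z)<z$ for $z>\Lambda_1$, and $F(z)>z$ for $S<z<\Lambda_1$. In the first case no node has $\phi_i(z)>z$, and in the second at least $n^c$ do. Theorem 2 follows for these entries.

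**Infinite entries.** If $\alpha>1/4$ and $\beta<1/2$, Lemma 7 provides $n^c$ isolated edges, each of norm $s^{2\alpha-1/2}\to\infty$. If $\alpha>1/2$ and $\beta<1$, Lemma 6(3) provides an induced matching of $n^c$ edges, each of norm at least $cs^{\alpha-1/2}\to\infty$. In both cases (I) applies.

**The case $\alpha=1/4$, $\beta<1/2$.** By (11), off-diagonal entries are $O(s^{-1/8})$ unless they join adjacent nodes of $V_0$. Also $\phi_i(z)=O(s^{-1/4})$ on $V_0$. Up to $o(1)$, $\mathcal K_z^\pm$ is therefore the direct sum of $\mathcal D(\phi_i(z))$ on $V\setminus V_0$ and $\pm((d_id_j)^{-1/4}A_{ij})$ on $V_0$. The first summand contributes $\Lambda_1$, as above.

By Lemma 6(2), the components of the graph induced on $V_0$ have at most $k=\lfloor1/\beta\rfloor$ nodes. They are trees w.h.p., since the expected number of cycles of length at most $k$ meeting $V_0$ is $O(s^ke^{-cs})$. The adjacency matrix of such a tree has norm at most $\sqrt{k-1}$, because its spectrum is symmetric and its squared Frobenius norm is at most $2(k-1)$. For a nonnegative unit vector $v$ on the tree, Cauchy–Schwarz gives
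$$\sum_{i,j}\frac{A_{ij}v_iv_j}{(d_id_j)^{1/4}}\le\Big(\sum_{i,j}A_{ij}v_iv_j\Big)^{1/2}\Big(\sum_{i,j}\frac{A_{ij}v_iv_j}{\sqrt{d_id_j}}\Big)^{1/2}\le(k-1)^{1/4}.$$
The stars of Lemma 7 attain this value. Now apply (10) and (I).

**The case $\alpha=1/2$, $1/2<\beta<1$.** By Lemma 6(2), of any two nodes within distance $2$, one has degree above $\delta s$. In particular, no node has two neighbors in $V_0$. Discard the isolated nodes. By (11), $\mathcal K_z^\pm=\mathcal K'+o(1)$, where the only nonzero entries of the symmetric matrix $\mathcal K'$ are
$$\mathcal K'_{ii}=\frac1{d_i}\sum_{l\sim i,\ l\in T}\gamma_z(q_l),\qquad\mathcal K'_{jj}=\frac{y_j}{x_j},\qquad\mathcal K'_{ij}=\pm\frac{A_{ij}}{\sqrt{d_ix_j}}\qquad(i\in V_0,\ j\in V\setminus V_0).$$
Put $\zeta_j=zx_j-y_j$. For typical $j$, $\zeta_j=1/\gamma_z(q_j)+o(1)$. By Lemma 6(3), the minimum of $\zeta_j$ over the neighbors of $V_0$ converges to
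$$G(z)=\min\{zx-y:(x,y)\in\mathcal R_z((1-\beta)/b)\}.$$
So $G$ is nondecreasing.

If $z>\Lambda_2$, then $G(z)>1/z$. Since $(q,qE_1(z))\in\mathcal R_z(0)$, equation (1) gives $\max\gamma_z<z$, and so $\mathcal K'_{jj}<z$. Eliminating $V\setminus V_0$ from $z-\mathcal K'$ leaves a diagonal matrix with entries
$$z-\frac1{d_i}\sum_{j\sim i}\frac1{\zeta_j}+o(1)\ \ge\ z-\frac1{G(z)}+o(1)\ >\ 0 .$$
Thus $\mathcal K'\prec z$.

If $S<z<\Lambda_2$, then $G(z)<1/z$. Lemma 6(3) gives $n^c$ disjoint edges $ij$ with $d_i=1$ and $\zeta_j<1/z-c$. When $j$ is typical, $\{i\}$ is a block of $\mathcal K'$ with entry $\gamma_z(q_j)>z$. Otherwise $\{i,j\}$ is a block on which $\det(z-\mathcal K')=(z\zeta_j-1)/x_j<0$. Thus $\mathsf n(\mathcal K',z)\ge n^c$.

Since $\mathcal K_z^\pm$ is monotone in $z$, a small shift of $z$ absorbs the $o(1)$ errors. Then (10) completes the proof of Theorem 2. ∎

### 5.5 Informative eigenvectors

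We have $D_q^\alpha\xi_a=\nu^{-1/2}\mathsf U\tilde w$ with $\tilde w=(w_a,0)$. Applying $\Pi^{\sf T}$ changes this vector by $o(1)$, because $\mathbf c^{\sf T}w_a=0$. The resulting linear form does not involve the coordinate $t$ in (7). For large $z$, the Woodbury identity and (8) give
$$\xi_a^{\sf T}(z-L^\circ)^{-1}\xi_a=\nu^{-1}\tilde w^{\sf T}(I-\Gamma\Xi)^{-1}\Gamma\tilde w+o(1)\to\frac{E_2(z)}{\nu\,(1-\lambda_aE_2(z))}.\tag{12}$$
Since $\|L^\circ\|$ is bounded, the spectral measure of $L^\circ$ at $\xi_a$ converges, with all its moments, to a compactly supported law $\pi_a$ with transform (12).

The row-sum bounds give $\xi_a^{\sf T}(L^k-(P_TLP_T)^k)\xi_a=O(s^C|V|/n)=o(1)$. By (5), the spectral measure of $L$ at $\xi_a$ also converges to $\pi_a$. This holds even when $\Lambda=\infty$.

The function $E_2$ is odd and analytic on $|z|>S$. By Stieltjes inversion, the only possible mass of $\pi_a$ outside $[-S,S]$ is an atom at $\rho_a$, present when $|\lambda_a|>\tau^\alpha$. Its weight is the residue $1/(\nu\lambda_a^2|E_2'(|\rho_a|)|)$. Together with Theorem 2(2), this proves Theorem 3(1).

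Now let $|\lambda_a|<\tau^{\alpha,b}$. If $\Lambda>S$, there is $z<\Lambda$ such that $\pi_a$ gives no mass to $\{|x|\ge z\}$, and Theorem 2(1) concludes. If $\Lambda=S$, then (12) stays bounded as $z$ approaches $\pm S$ from outside, so $\pi_a(|x|\ge z)\to0$ as $z\uparrow S$. For each $z<S$, a positive fraction of the eigenvalues lies above $z$, and likewise below $-z$. The claim then holds with $c=1/2$. This proves Theorem 3. ∎

### 5.6 Sub-logarithmic degrees

Let $b=0$, so that $r\to\infty$. Put $\hat N=\hat D^{-\alpha}X\hat D^{-\alpha}$.

**Step 1: the signal.** We have $\hat q_i=q_i+o(1)$ off $V$, all entries involved are at most $s^C$, and $|V|\le ne^{-\sqrt s}$. So for deterministic $v$ with bounded entries,
$$\|(\hat D^{\pm\alpha}-D_q^{\pm\alpha})v\|=o(\sqrt n),\qquad\|\hat D^{-\alpha}Xv\|=O(\sqrt n).$$
Insert these bounds in (3), and use $(I-\mathbf 1\mathbf c^{\sf T})M(I-\mathbf c\mathbf 1^{\sf T})=\sum_a\lambda_aw_aw_a^{\sf T}$. This gives
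$$L=\hat N+\Delta\nu\sum_a\lambda_a\xi_a\xi_a^{\sf T}+o(\Delta)+O(1).\tag{13}$$
The vector $\xi_a'=\hat D^\alpha D_q^{-\alpha}\xi_a$ satisfies $\|\xi_a'-\xi_a\|=o(1)$ and $\|\hat N\xi_a'\|=O(1)$. Since $\Lambda_n\to\infty$,
$$\|(L-\Delta\nu\lambda_a)\xi_a'\|=o(\Delta+\Lambda_n).\tag{14}$$

**Step 2: many large eigenvalues.** We show that for each $\varepsilon>0$ there is $c>0$ such that, w.h.p.,
$$\mathsf n(\pm L,(1-\varepsilon)\Lambda_n)\ge n^c.\tag{15}$$
For $\alpha\ge1/2$, apply (I) and Lemma 7 with $k=2$. For $1/4\le\alpha<1/2$, take $k=\lfloor(1-\varepsilon)r/q_-\rfloor$.

For $\alpha<1/4$, split the nodes of weight at most $q_-+\varepsilon$ into two sets $U',U''$, each of size at least $cn$. Let $l=\lfloor(1-\varepsilon)sr/\log r\rfloor$. Call $i\in U'$ a *hub* if its neighborhood is an $l$-element subset of $U''$. This has probability at least $(cs/l)^le^{-Cs}=n^{-1+\varepsilon-o(1)}$. For two nodes $i,i'$, the joint probability is the product divided by $1-p_{ii'}$. By Chebyshev's inequality, the number of hubs is asymptotic to its mean.

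Condition on the neighborhood of a hub. With probability $1-O(le^{-cs}+l^2s/n)=1-o(1)$, it spans no edge and all its nodes have degree at most $(q_-+2\varepsilon)s$. By Markov's inequality, w.h.p. most hubs have these properties. Degrees are polylogarithmic, so we can greedily select $n^c$ such hubs at mutual distance at least $4$. Each of their stars has norm at least $(q_-+2\varepsilon)^{-\alpha}(l/s)^{1/2-\alpha}$. As $\varepsilon$ is arbitrary, (I) gives (15).

**Step 3: the norm of $\hat N$ for $0<\alpha<1/2$.** Let $\underline x=(1-\varepsilon)q_-$, $\bar x=(1+\varepsilon)r/\log r$ and $V_1=\{i:\hat q_i<\underline x\}\subset V$. Chernoff's bound gives $\max_i\hat q_i\le\bar x$ w.h.p.

Put $\Lambda'=\underline x^{-\alpha}\bar x^{1/2-\alpha}$ and $t=1/(\Lambda'\underline x^{2\alpha})$, which tends to $0$. Lemma 2 applied to $tX$ gives
$$\pm X\preceq t^{-1}I+(1+o(1))\,t\hat D.$$
The inequality $t^{-1}+tx\le(1+o(1))\Lambda'x^{2\alpha}$ holds at $x=\underline x$ and at $x=\bar x$. By concavity it holds in between. So the block of $\hat N$ off $V_1$ has norm at most $(1+o(1))\Lambda'$.

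By (F), the rest of $\hat N$ equals $s^{2\alpha-1/2}H+o(1)$, where $H$ has entries $(d_id_j)^{-\alpha}$ on the edges meeting $V_1$. The following hold w.h.p. for any fixed $R$.

- *These edges form a forest.* A path or cycle on $l\le\log^2n$ nodes made of such edges has at least $l/3$ nodes in $V_1$. Each of these has fewer than $\underline xs$ neighbors outside the path or cycle. These events are independent and have probability at most $e^{-cs}$. So the expected number of such cycles is at most $(Cse^{-cs/3})^l$, and that of such paths is at most $n$ times this. Sum over cycles, and exclude paths with $l=\lfloor\log^2n\rfloor$.
- *Every node has at most $C_\varepsilon r$ neighbors in $V_1$, and at most $(1+o(1))r/q_-$ neighbors of degree at most $R$.* By the same argument, the expected numbers of nodes with $k=O(r)$ such neighbors are at most $n(Cse^{-cs})^k$ and $n(Cse^{-(q_--o(1))s})^k$ respectively.

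Root each tree of the forest. The edges from a parent of degree above $R$ to a child of degree at most $R$ form disjoint stars. A star with center $i$ and $k\le d_i$ leaves has squared norm at most $kd_i^{-2\alpha}\le k^{1-2\alpha}$. So this part of $H$ has norm at most $(1+o(1))(r/q_-)^{1/2-\alpha}$.

Write the remaining part as $H'+H'^{\sf T}$, where row $i$ of $H'$ lists the edges from $i$ to its children. These rows have disjoint supports, so $\|H'\|$ is the largest row norm. If $d_i\le R$, the squared row norm is at most $R$. Otherwise the children have degree above $R$. Those in $V_1$ contribute at most $R^{-2\alpha}(C_\varepsilon r)^{1-2\alpha}$. Those outside $V_1$ occur only if $i\in V_1$, and contribute at most $Cs^{1-4\alpha}$.

Let $n\to\infty$, then $R\to\infty$, then $\varepsilon\to0$. We obtain
$$\|\hat N\|\le(1+o(1))\Big[q_-^{-\alpha}\Big(\frac r{\log r}\Big)^{1/2-\alpha}+s^{2\alpha-1/2}\Big(\frac r{q_-}\Big)^{1/2-\alpha}\Big]=(1+o(1))\Lambda_n.\tag{16}$$
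The first term dominates for $\alpha<1/4$, because $s\ge(\log n)^c$. The second dominates for $\alpha\ge1/4$.

**Conclusion.** By (14), the spectral measure of $L$ at $\xi_a$ concentrates within $o(\Delta+\Lambda_n)$ of $\Delta\nu\lambda_a$. With (15), this proves Theorem 4(2). Under the hypothesis of Theorem 4(1), $\Lambda_n=O(\Delta)=o(\sqrt s)$, which forces $\alpha<1/2$. By (13) and (16), at most $K-1$ eigenvalues have modulus above $\Lambda_n+o(\Delta)$. Their eigenvectors therefore carry asymptotically all of $\xi_a$. ∎

## Appendix A. Intermediary results

### A.1 Proof of Lemma 1

The kernel $\sigma$ is bounded above and below by positive constants. Comparison with the Catalan numbers gives $0<S<\infty$.

For $z>S$, $u_z$ is integrable and the recursion gives $zu_z=1+u_z\,\sigma u_z$. The continuous function $\sigma u_z$ is therefore below $z$ almost everywhere, and hence at most $z$ on $\mathcal Q$. For $z'>z$ it follows that $u_{z'}\le1/(z'-z)$ almost everywhere. The partial sums are continuous, so this bound holds on all of $\mathcal Q$. As $z'>z>S$ are arbitrary, uniform convergence follows. The bound $\sigma u_z\le z$ also gives $E_2(z)\le Cz$.

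Finally, $v=-\partial_zu_z$ is positive and satisfies $v/u_z^2=1+\sigma v$. So $f=v/u_z$ satisfies $u_z\,\sigma(u_zf)=f-u_z\le(1-\delta)f$. ∎

### A.2 Proof of Lemma 2

Define the non-backtracking matrix on ordered pairs by $(\mathcal Bx)_{ij}=\sum_{l\ne i}H_{jl}x_{jl}$, and let $\ell=\lceil4\delta^{-1}\log n\rceil$. Then $\mathbb E\|\mathcal B^\ell\|_F^2$ is at most $n$ times a sum over pairs of non-backtracking walks of length $\ell$ with common endpoints. A pair contributes only if each of its $e\le\ell$ distinct edges is used at least twice. It then contributes at most $\eta^{2\ell-2e}\prod\Sigma_{ij}$, the product being over these edges.

In the union of the two walks, mark the endpoints and the nodes of degree at least $3$. The $v$ marked nodes are joined by $k\le\ell$ segments, and the walks always traverse a segment completely. Counting degrees gives $3v\le2k+4$. Every segment is traversed at least twice, so there are at most $2k+2\ell-2e$ traversals in total.

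Up to node labels, the pair is determined by $v$, the ends and lengths of the segments, and the sequence of directed traversals. There are at most $(2\ell)^{4k}$ choices for the first three. Given these, there are at most $(2k)^{2k+2\ell-2e}$ sequences.

For every $l\ge1$ we have $(\Sigma^l)_{ij}\le C(1-\delta)^l/n$, because the rows of $\Sigma$ have Euclidean norm $O(n^{-1/2})$. Summing $\prod\Sigma_{ij}$ over labels thus gives at most $C^kn^{v-k}(1-\delta)^e$. Moreover,
$$(2k\eta)^{2\ell-2e}(1-\delta)^e\le(1-\delta)^\ell\exp(Ck\eta\ell).$$
Since $\eta\ell=o(\log n)$,
$$\mathbb E\|\mathcal B^\ell\|_F^2\le n^{7/3}(1-\delta)^\ell\sum_{k\ge1}\big(C\ell^6\exp(C\eta\ell)\,n^{-1/3}\big)^k\to0 .$$
So w.h.p. the spectral radius of $\mathcal B$ is below $1$.

For $t\in[-1,1]$, define the symmetric matrix $\Phi(t)$ by
$$\Phi_{ij}=-\frac{tH_{ij}}{1-t^2H_{ij}^2}\quad(i\ne j),\qquad\Phi_{ii}=1+\sum_j\frac{t^2H_{ij}^2}{1-t^2H_{ij}^2}.$$
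Suppose $\Phi(t)y=0$, and put $x_{ij}=(y_j-tH_{ij}y_i)/(1-t^2H_{ij}^2)$. Then $\sum_ltH_{jl}x_{jl}=y_j$ and $x_{ij}+tH_{ij}x_{ji}=y_j$. Hence $t\mathcal Bx=x$, which forces $x=0$ and $y=0$. As $\Phi(0)=I$, continuity gives $\Phi(\pm1)\succ0$. Diagonal dominance then yields
$$0\preceq\Phi(\pm1)\preceq I\mp H+\mathcal D\Big(\sum\nolimits_j\frac{H_{ij}^2+|H_{ij}|^3}{1-H_{ij}^2}\Big),$$
which implies the claim. ∎

### A.3 Proof of Lemma 4

A ball with two cycles contains a subgraph of bounded size with more edges than nodes. The expected number of such subgraphs is $O(s^C/n)$.

Let $k=\lceil\log^3s\rceil$. A ball with $k$ atypical nodes contains a tree on $l\le kR+1$ nodes that includes them. The expected number of trees on $l$ nodes with a distinguished subset is at most $n(Cs)^l$. Since $l=o(\epsilon_ns)$, each atypical node deviates by at least $\epsilon_ns/2$ on its edges to nodes outside the tree. These events are independent of each other and of the tree edges. The total probability is at most
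$$n(Cs)^{kR+2}\exp(-cks/\log^2s),$$
which tends to $0$ because $s\asymp\log n$. ∎

### A.4 Proof of Lemma 6

For fixed $\theta\in\mathbb R^2$, uniformly in $i$,
$$s^{-1}\log\mathbb Ee^{s\theta\cdot Z_i}=q_i\int\big(e^{\theta_1+\theta_2\gamma_z(t)}-1\big)\,t\,\mu(dt)+o(1).$$
This remains true if $o(n)$ possible neighbors are omitted. The Gärtner–Ellis theorem [6, Theorem 2.3.6] states that when such a limit is everywhere finite and differentiable, a large deviation principle holds, with its Legendre transform as rate function. So along any sequence with $q_i\to q$, $Z_i$ obeys this principle at speed $s$ with rate $I_{z,q}$.

If $O\supset\mathcal R_z(v)$, compactness gives $O\supset\mathcal R_z(v+2c)$ for some $c>0$. Passing to subsequences, $\max_i\mathbb P(Z_i\notin O)\le e^{-(v+c)s}$ for large $n$. Also, for each $\varepsilon>0$, Chernoff's bound gives $\mathbb P(d_i\le\delta s)\le e^{-(q_--\varepsilon)s}$ when $\delta$ is small enough.

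A fixed tree has $n^{1+o(1)}$ expected copies, and the edges from its different nodes to the outside are independent. The edges inside a copy change each $Z_i$ by $O(1/s)$, which is absorbed by shrinking $O$ slightly. Union bounds now give part 2 and the first assertions of parts 1 and 3.

Suppose next that $O$ meets $\mathcal R_z(v)$, where $v>0$. Each $I_{z,q}$ is convex and vanishes at some point, so $\inf_OI_{z,q}<v$ for some $q\in\mathcal Q$. Choose disjoint sets $U_1,U_2$ of $\lfloor n/s^2\rfloor$ nodes whose weights tend uniformly to $q_-$ and $q$ respectively.

Expose the graph on $U_1\cup U_2$. By the second moment argument of A.5, it has $n^{1-o(1)}$ isolated nodes in $U_2$ and $n^{1-o(1)}$ isolated edges between $U_1$ and $U_2$. The edges to the outside are independent across these nodes. A node $j\in U_2$ obtains $Z_j\in O$ with probability at least $n^{-bv+c}$. A node of $U_1$ obtains no further neighbor with probability $n^{-\beta+o(1)}$. Taking $v=1/b$ and $v=(1-\beta)/b$ proves the remaining assertions. ∎

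### A.5 Proof of Lemma 7

At least $cn$ nodes have weight at most $q_-+\varepsilon$. The expected number of $k$-subsets of them that form a star component is at least $n(c/k)^ke^{-ks(q_-+2\varepsilon)}$. Since $k\log k=o(\log n)$, this exceeds a positive power of $n$ when $\varepsilon$ is small.

Distinct overlapping sets cannot both be components. For disjoint sets, the joint probability is the product of the two probabilities times $1+O(k^2s/n)$. Chebyshev's inequality concludes. ∎

## Appendix B. Deterministic equivalents

### B.1 Proof of Lemma 3

Replacing $N$ by $\bar X$ changes both quantities by $O(s^C|V|/n)=o(1)$. Expand $\frac1n\mathbb E\,v^{\sf T}\bar X^kv'$ over walks. Each edge must be used at least twice. The walks of a given shape, with $e$ edges and $l\le e+1$ nodes, contribute $O(n^{l-1-e}s^{e-k/2})$.

Only trees with every edge used exactly twice survive. These walks are closed, and they are the contours of rooted plane trees. Splitting a plane tree at the first edge of the root gives the recursion that defines $\omega_{k/2}$.

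In the variance, only pairs of walks sharing an edge contribute. Their union is connected, so the variance is $O(1/n)$. The trace is treated in the same way. ∎

### B.2 Proof of Lemma 5

Let $H$ be $L_{TT}$ or $N_{TT}$. We first show that, for fixed $k$,
$$(H^k)_{WW}=\mathcal D(\omega_{k/2}(q_j))_{j\in W}+o(1).\tag{17}$$
Up to a flat matrix, $H$ has entries $(1+o(1))s^{-1/2}(q_iq_j)^{-\alpha}A_{ij}$. Since $|W|\le Cs|V|$, (F) lets us drop the flat part. It remains to count walks of length $k$ inside $T$ starting from $j\in W$. Each has weight $O(s^{-k/2})$.

By Lemma 4, these walks lie in a tree with at most one extra edge. In a tree with degrees $O(s)$, there are $O(s^{(l-h)/2})$ walks of length $l$ between two given nodes at distance $h$. Cutting a walk at its uses of the extra edge shows that only $O(s^{(k-1)/2})$ walks with given endpoints use that edge. Thus the off-diagonal entries are $O(s^{-1/2})$.

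Each row has at most $2\log^3s$ nonzero entries indexed by $W$. Indeed, every reachable node of $W$ is adjacent to one of the at most $\log^3s$ atypical nodes within distance $k+1$ of $j$. An atypical node adjacent to three reachable nodes would create two cycles. So the off-diagonal part has norm $o(1)$.

On the diagonal, only $O(s^{k/2-1})$ closed walks descend some tree edge twice. The others are contours of embedded plane trees. Sum over the embeddings from the leaves inward, using (2). Excluding atypical and already used neighbors costs $O(\log^3s/s)$ at each step. The result is $\omega_{k/2}(q_j)+o(1)$, which proves (17).

By (4) and (9), the spectra of $\pm L_{TT}$ and $N_{TT}$ lie w.h.p. in a fixed compact set that avoids $z$. Approximate $x\mapsto1/(z-x)$ uniformly on this set by polynomials. Since the odd moments in (17) vanish,
$$((z\mp L_{TT})^{-1})_{WW}=((z-N_{TT})^{-1})_{WW}+o(1).$$
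By (4), the Neumann series of the right side converges geometrically. By (17), its sum is $\mathcal D(u_z(q_j))+o(1)$. ∎
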